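# A Sharp Line Search Threshold for Convergence of the Iterates of a Spectral-Type Conjugate Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li's spectral-type Fletcher–Reeves method minimizes a convex function on $\mathbb R^n$ through inexact evaluations of its Moreau–Yosida regularization. If the tolerances have summable square roots and a level set is bounded, the gradients are known to tend to zero along a subsequence. We determine for which parameters this can be improved to convergence of the iterates. Let $\lambda$ be the regularization parameter and $\sigma_1,\sigma_2$ the line search constants. If $\sigma_1+\sqrt{2\lambda\sigma_2}>1$, every infinite run with such tolerances converges to a minimizer whenever one exists. For all other parameters and every backtracking factor, we construct a coercive convex function on $\mathbb R^3$ and such tolerances for which a run has a continuum of cluster points. If $\sigma_1+\sqrt{2\lambda\sigma_2}<1$, this run uses only exact proximal points.

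**Key words.** nonsmooth convex minimization, conjugate gradient method, Moreau–Yosida regularization, convergence of iterates, counterexample

## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^n}f(x),\tag{1.1}$$
where $f:\mathbb R^n\to\mathbb R$ is convex and need not be differentiable. For $\lambda>0$, its Moreau–Yosida regularization
$$F(x)=\min_z\Big\{f(z)+\frac1{2\lambda}\|z-x\|^2\Big\}\tag{1.2}$$
is smooth and has the same minimizers, but it can usually be evaluated only approximately.

Li [10] applied to $F$ the spectral-type Fletcher–Reeves direction (SVFR) of Lu et al. [11]. The $k$-th iterate is evaluated with tolerance $\varepsilon_k$. Steps are found by backtracking on a test with a linear term of weight $\sigma_1$, a quadratic term of weight $\sigma_2$ and a slack $\varepsilon_k$. The main theorem of [10] gives $\liminf\|\nabla F(x_k)\|=0$ when $f$ is bounded below, a level set is bounded and
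$$\sum_k\sqrt{\varepsilon_k}<\infty.\tag{1.3}$$
For later conjugate gradient methods on (1.2) (see, e.g., [9, 17]), cluster points are shown to be optimal, and convergence of the iterates is obtained in [9] under strong convexity. The worst-case analysis of the classical methods in [5] also assumes strong convexity.

For several other methods, convexity and the existence of a minimizer suffice for convergence of the iterates. This holds for steepest descent with Armijo steps [4] and for Nesterov's method [3, 8]. It also holds for the inexact proximal point method with summable errors [15], a requirement which (1.3) guarantees. In the other direction, Bolte and Pauwels [2] gave a convex function on which steepest descent with exact line search does not converge. Theirs is the closest earlier example, since SVFR with exact gradients and exact line search reduces to steepest descent. It does not apply to backtracking.

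We prove that Li's method converges to a minimizer on every solvable convex problem, for all tolerances satisfying (1.3), if and only if
$$\sigma_1+\sqrt{2\lambda\sigma_2}>1.\tag{1.4}$$
Under (1.4) no bounded level set is needed, and (1.3) cannot be weakened. When (1.4) fails, we give a counterexample in $\mathbb R^3$ that meets all hypotheses of [10], with tolerances constructed together with the function. Unless $\sigma_1+\sqrt{2\lambda\sigma_2}=1$, all its proximal points are exact and $\sum\varepsilon_k^\gamma<\infty$ for every $\gamma>0$. In particular, failure occurs for every Armijo constant $\sigma_1\in(0,1)$ once $\lambda\sigma_2$ is small. We know of no earlier characterization of this kind for a nonlinear conjugate gradient method.

Condition (1.4) forces accepted steps, up to errors, to stop short of the minimizer along the line. The SVFR direction then forgets its past geometrically, and we can use a quasi-Fejér argument in the spirit of [1, 4]. Without (1.4) the method can jam, as Powell [14] observed for the Fletcher–Reeves method on a planar quadratic. We use the slack to start a jam and make it travel a fixed distance along an arbitrarily thin helix. The function is built along the run, as with a resisting oracle [12], and the compatibility conditions for exact data are the interpolation inequalities of [16].

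Section 2 collects facts about (1.2), and Section 3 describes the algorithm. Section 4 proves convergence under (1.4), Section 5 constructs the counterexample, and Section 6 lists what remains open.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm.

## 2 Preliminaries

Let $p(x)$ be the minimizer in (1.2). The following facts are standard; see [7] and [13, Theorem 2.1.5].

**Properties**

1. $F$ is convex and differentiable, with $\nabla F(x)=(x-p(x))/\lambda\in\partial f(p(x))$. The functions $f$ and $F$ have the same infimum and the same minimizers.
2. For all $x,y$,
$$\frac\lambda2\|\nabla F(y)-\nabla F(x)\|^2\le F(y)-F(x)-\langle\nabla F(x),y-x\rangle\le\frac1{2\lambda}\|y-x\|^2.\tag{2.1}$$

A point $p^a=p^a(x,\varepsilon)$ is *admissible* if
$$F^a(x,\varepsilon):=f(p^a)+\frac1{2\lambda}\|p^a-x\|^2\le F(x)+\varepsilon.$$
We then put $g^a(x,\varepsilon)=(x-p^a)/\lambda$.

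**Proposition 2.1** (Fukushima and Qi [6]). *For every admissible point,*
$$F(x)\le F^a(x,\varepsilon)\le F(x)+\varepsilon,\qquad\|g^a(x,\varepsilon)-\nabla F(x)\|\le\sqrt{2\varepsilon/\lambda}.$$

The next observation lets us prescribe evaluations through affine minorants.

**Proposition 2.2.** *Let $\lambda=1$, let $x,g,\tilde g\in\mathbb R^n$ and $\Phi\in\mathbb R$. Put $p=x-g$ and $L(z)=\Phi-\frac12\|g\|^2+\langle\tilde g,z-p\rangle$. If $f\ge L$, then*
$$F(y)\ge\Phi+\langle\tilde g,y-x\rangle-\tfrac12\|\tilde g-g\|^2\quad\text{for all }y.\tag{2.2}$$
*If also $f(p)=L(p)$, then $p$ is admissible at $x$ for every $\varepsilon\ge\frac12\|\tilde g-g\|^2$, with $F^a=\Phi$ and $g^a=g$. In that case $\tilde g=g$ implies $p=p(x)$.*

**Proof.** The right side of (2.2) is $L(y)-\frac12\|\tilde g\|^2$, the regularization of $L$. For the remaining claims take $y=x$ and note that $f(p)+\frac12\|p-x\|^2=\Phi$. □

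## 3 The SVFR Type Algorithm

Write $g_k=g^a(x_k,\varepsilon_k)$ and $F_k=F^a(x_k,\varepsilon_k)$. The directions of [10] are $d_0=-g_0$ and
$$d_k=-\frac{|\langle d_{k-1},g_k\rangle|-\langle d_{k-1},g_{k-1}\rangle}{\|g_{k-1}\|^2}\,g_k+\frac{\|g_k\|\,|\langle g_{k-1},g_k\rangle|}{\|g_{k-1}\|^3}\,d_{k-1}.\tag{3.1}$$

**Algorithm 1** (Li [10])

**Step 0** Fix $\sigma_1,\rho\in(0,1)$, $\sigma_2>0$, $x_0$ and $\varepsilon_0>0$. Put $k=0$.

**Step 1** Form $g_k$ and $d_k$.

**Step 2** Pick $\varepsilon_{k+1}\in(0,\varepsilon_k)$. Take the first $\alpha$ among $1,\rho,\rho^2,\dots$ with
$$F^a(x_k+\alpha d_k,\varepsilon_{k+1})\le F_k+\sigma_1\alpha\langle g_k,d_k\rangle-\sigma_2\alpha^2\|d_k\|^2+\varepsilon_k.$$
Put $x_{k+1}=x_k+\alpha d_k$, increase $k$ and return to Step 1.

A *run* is an infinite sequence generated with any admissible points. In particular $g_k\ne0$ for all $k$, since otherwise (3.1) becomes undefined.

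Multiplying $f$ and the tolerances by $\lambda$ gives the same iterates if we replace $\lambda$ by $1$, $\sigma_2$ by $\lambda\sigma_2$, and the first direction by $-g_0/\lambda$. We use this scaling in all proofs, and put
$$\sigma=\lambda\sigma_2,\qquad q=\frac{1-\sigma_1}{\sqrt{2\sigma}},\qquad\xi_k=\sqrt{2\varepsilon_k}.$$
Thus (1.4) means $q<1$, and $\|g_k-\nabla F(x_k)\|\le\xi_k$. Define
$$e_k=\frac{d_k}{\|d_k\|},\quad\mu_k=-\langle g_k,e_k\rangle,\quad u_k=\frac{e_k}{\mu_k},\quad s_k=-\frac{\langle g_k,d_k\rangle}{\|g_k\|^2},\quad\ell_k=\|x_{k+1}-x_k\|.$$
Let $T_k=\|g_k\|/\mu_k$ and $t_k=\sqrt{T_k^2-1}$ be the secant and tangent of the angle between $d_k$ and $-g_k$. Then
$$\|d_k\|=s_kT_k\|g_k\|=s_kT_k^2\mu_k,\tag{3.2}$$
and a trial step of length $\ell$ passes the test when
$$F^a(x_k+\ell e_k,\varepsilon_{k+1})\le F_k-\sigma_1\mu_k\ell-\sigma\ell^2+\varepsilon_k.\tag{3.3}$$
Finally, let $P_k$ be the orthogonal projection onto $g_k^\perp$, and put
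$$c_k=\frac{|\langle g_{k-1},g_k\rangle|}{\|g_{k-1}\|\|g_k\|},\quad\omega_k=\langle u_{k-1},g_k\rangle,\quad\Delta_k=1+|\omega_k|-c_k\omega_k\ge1,\quad b_k=\frac{c_k}{\Delta_k}\le1.$$

**Lemma 3.1.** *For any nonzero vectors $g_k$, we have $\mu_k>0$, $s_k=\Delta_ks_{k-1}$ and*
$$u_k=b_ku_{k-1}-\frac{1+|\omega_k|}{\Delta_k}\frac{g_k}{\|g_k\|^2}=b_kP_ku_{k-1}-\frac{g_k}{\|g_k\|^2}.\tag{3.4}$$
*Consequently*
$$t_k=b_k\|g_k\|\|P_ku_{k-1}\|,\qquad\|u_k\|^2=b_k^2\|u_{k-1}\|^2+\frac{1-b_k^2\omega_k^2}{\|g_k\|^2}.\tag{3.5}$$
*If $\omega_k<0$, then $b_k\le1/(1+2|\omega_k|)$.*

**Proof.** Inductively $d_{k-1}=s_{k-1}\|g_{k-1}\|^2u_{k-1}$ with $s_{k-1}>0$, so (3.1) reads
$$d_k=s_{k-1}\big(c_k\|g_k\|^2u_{k-1}-(1+|\omega_k|)g_k\big).$$
The inner product with $g_k$ gives $s_k=\Delta_ks_{k-1}>0$. Division by $s_k\|g_k\|^2$ gives (3.4), and (3.5) follows by orthogonality. For $\omega_k<0$, the quotient $b_k=c_k/(1+(1+c_k)|\omega_k|)$ increases with $c_k\le1$. □

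Until the end of Section 4, $C$ denotes positive constants that depend only on the parameters and on $s_0$. The next two lemmas also hold, with the same proofs, for exact evaluations with all $\varepsilon_k=0$ and for any initial descent direction.

**Lemma 3.2.** *Every step satisfies*
$$\ell_k\le\frac{1-\sigma_1}\sigma\mu_k+C\xi_k,\qquad\|g_{k+1}-g_k\|\le q\mu_k+C\xi_k,\qquad\mu_k\le C(\ell_k+\xi_k).\tag{3.6}$$

**Proof.** Let $Y=\|\nabla F(x_{k+1})-\nabla F(x_k)\|$ and $V=(1-\sigma_1)\mu_k+\xi_k$. By (3.3), Proposition 2.1 and the left inequality in (2.1),
$$\tfrac12Y^2+\sigma\ell_k^2\le V\ell_k+\xi_k^2.$$
Hence $\ell_k\le V/\sigma+\xi_k/\sqrt\sigma$ and $Y^2\le V^2/(2\sigma)+2\xi_k^2$. These give the first two bounds.

For the third we may assume $(1-\sigma_1)\mu_k\ge2\xi_k$. By the right inequality in (2.1),
$$F^a(x_k+\ell e_k,\varepsilon_{k+1})\le F_k-(\mu_k-\xi_k)\ell+\tfrac12\ell^2+\varepsilon_k.$$
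So every trial length $\ell\le(1-\sigma_1)\mu_k/(1+2\sigma)$ passes. The first trial length is at least $s_0\mu_k$, and therefore $\ell_k\ge\mu_k/C$. □

The following is essentially the argument of [10], without the level set assumption.

**Lemma 3.3.** *If $f$ is bounded below and (1.3) holds, then along every run $F(x_k)$ converges, $\sum(\mu_k\ell_k+\ell_k^2)<\infty$ and $\liminf\|g_k\|=0$.*

**Proof.** The first two claims follow by summing (3.3). By (3.6), $\sum\mu_k^2<\infty$. If $\|g_k\|$ were bounded away from zero, (3.5) would give $\mu_k^{-2}=\|u_k\|^2=O(k)$, a contradiction. □

## 4 Convergence of the Iterates

In Lemmas 4.1 and 4.2 and Theorem 4.3 we consider a run under the following assumptions.

**A1** $f$ has a minimizer.

**A2** Conditions (1.3) and (1.4) hold.

Fix $q_1\in(q,1)$. Call $k$ *regular* if $\mu_k>C_0\xi_k$, and *noisy* otherwise. By (3.6), we can fix $C_0\ge1$ so large that
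$$\begin{aligned}&\|g_{k+1}-g_k\|\le q_1\mu_k,&&\ell_k\le C\mu_k&&(k\text{ regular}),\\&\|g_{k+1}-g_k\|\le C\xi_k,&&\ell_k\le C\xi_k&&(k\text{ noisy}).\end{aligned}\tag{4.1}$$
For regular $k$ we get $\omega_{k+1}=-1+\langle u_k,g_{k+1}-g_k\rangle\le q_1-1<0$, and hence
$$b_{k+1}\le\bar b:=\frac1{3-2q_1}<1.\tag{4.2}$$
Put $T_*=4/(1-\bar b)$. Call $k$ *jammed* if $T_k>T_*$, and *good* if it is regular and not jammed. A *block* is a maximal interval of good indices.

**Lemma 4.1.** *The sum of $\ell_k$ over the indices that are not good is finite. So is the sum of $\|g_i\|$ over the first indices $i$ of all blocks.*

**Proof.** For regular $k$, (3.4) gives $\|u_{k+1}\|\le\bar b\|u_k\|+1/\|g_{k+1}\|$. Since $\|g_{k+1}-g_k\|\le\mu_k$, we obtain
$$T_{k+1}\le2+\bar bT_k.$$
Thus a good index is never followed by a jammed one. If $k$ is regular and jammed, the same inequalities give
$$\frac{\mu_k}{\mu_{k+1}}\le\bar b+\frac1{T_k-1}\le1-\frac2{T_*}.\tag{4.3}$$
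As $\xi_k$ decreases, $k+1$ is then regular too.

Let $I$ be a maximal interval of jammed indices, possibly infinite. Since $T_0=1$, it is preceded by an index $a$, which is noisy and not jammed. Hence $\|g_a\|\le C\xi_a$. Put $E_I=\sum_{k\in I\cup\{a\}}\xi_k$.

The regular indices of $I$ form a final segment. For such an index $k$, let $U_k$ be the sum of $\mu_j$ over regular $j\in I$ with $j\le k$. By (4.3) and (4.1),
$$2U_k\le T_*\mu_k<\|g_k\|\le CE_I+U_k.$$
So $U_k\le CE_I$. It follows that $\sum_{k\in I}\ell_k\le CE_I$, and that $\|g_{1+\max I}\|\le CE_I$ if $I$ is finite. The sets $I\cup\{a\}$ are disjoint, so $\sum_IE_I<\infty$.

Every remaining index $k$ that is not good is noisy and not jammed. It satisfies $\ell_k+\|g_{k+1}\|\le C\xi_k$, which completes the proof. □

**Lemma 4.2.** *If $j\le k$ lie in the same block, then $\|g_k\|\le C(k-j+1)\|g_j\|$.*

**Proof.** Let $G=\max_{j\le i\le k}\|g_i\|$. For $j\le i\le k$ we have $\xi_i\le\xi_j\le\|g_j\|$ and $\|x_i-x_j\|\le C(k-j)G$. Also $F(x_i)\le F(x_j)+(k-j+1)\varepsilon_j$ by (3.3). Thus (2.1) yields
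$$\|\nabla F(x_i)-\nabla F(x_j)\|^2\le C(k-j+1)\|g_j\|G.$$
Choosing $i$ with $\|g_i\|=G$ gives $G^2\le C(k-j+1)\|g_j\|G$. □

**Theorem 4.3.** *Under A1 and A2, every run of Algorithm 1 converges to a minimizer of $f$.*

**Proof.** Let $z$ be any minimizer, and put
$$D_k=\|x_k-z\|,\qquad\bar D_k=\max_{j\le k}D_j,\qquad H_k=\max\{0,\langle u_k,x_k-z\rangle\}.$$
Let $\gamma_j=T_*\|g_j\|$ if $j$ begins a block, and $\gamma_j=\xi_j$ otherwise. Lemma 4.1 gives $\sum\gamma_j<\infty$.

Consider a block beginning at $i$. Then $H_i\le D_i/\mu_i\le\gamma_iD_i/\|g_i\|^2$. Convexity gives $\langle g_k,x_k-z\rangle\ge-\xi_kD_k$. For $k>i$ in the block we have $\omega_k<0$, so $(1+|\omega_k|)/\Delta_k\le1$. Moreover $\langle u_{k-1},x_k-x_{k-1}\rangle=\ell_{k-1}/\mu_{k-1}\le C$. By (3.4) and (4.2),
$$H_k\le\bar bH_{k-1}+C+\frac{\gamma_kD_k}{\|g_k\|^2},\qquad\text{and so}\qquad H_k\le C+\bar D_k\sum_{j=i}^k\frac{\bar b^{\,k-j}\gamma_j}{\|g_j\|^2}.$$
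Now $D_{k+1}^2\le D_k^2+2\mu_k\ell_kH_k+\ell_k^2$ and $\mu_k\ell_k\le C\|g_k\|^2$. Lemma 4.2 therefore gives, for every $k$ in the block,
$$D_{k+1}^2\le D_k^2+C\mu_k\ell_k+\ell_k^2+C\bar D_k\sum_{j=i}^k\bar b^{\,k-j}(k-j+1)^2\gamma_j.$$
The last sum is bounded by a convolution of two summable sequences. For indices that are not good we use $D_{k+1}^2\le D_k^2+2\ell_kD_k+\ell_k^2$. By Lemmas 3.3 and 4.1, there is a summable nonnegative sequence $\pi_k$ with
$$D_{k+1}^2\le D_k^2+\pi_k(1+\bar D_k)\quad\text{for all }k.$$
Hence $\bar D_k^2\le D_0^2+(1+\bar D_k)\sum_j\pi_j$, so $D_k$ is bounded. The positive increments of $D_k^2$ are then summable, so $D_k$ converges.

By Lemma 3.3, the bounded sequence $x_k$ has a cluster point that is a minimizer. Taking it as $z$ gives $D_k\to0$. □

The tolerance condition is also necessary for this conclusion.

**Proposition 4.4.** *For any parameters and any strictly decreasing positive tolerances with $\sum\sqrt{\varepsilon_k}=\infty$, some coercive convex function on $\mathbb R$ has a run that does not converge.*

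**Proof.** Take $f(x)=\max\{0,|x|-A\}$ with $A$ large, and $x_0=0$. Where $|x|\le A-\xi_0$, both points $x\pm\xi_k$ are admissible for $\varepsilon_k$ and give $F^a=\varepsilon_k$. Use one of them there, and exact points elsewhere.

In this region $\mu_k=\xi_k$, and every trial with $\sigma_1\xi_k\ell+\sigma\ell^2\le\varepsilon_k$ passes. With (3.6) this gives $\xi_k/C\le\ell_k\le C\xi_k$, and the chosen sign decides the direction of the step. Move right until $x_k>1$, then left until $x_k<-1$, and so on. Each passage ends because $\sum\xi_k=\infty$. Throughout, $|x_k|\le1+C\xi_0$ with $C$ independent of $A$, so a large $A$ suffices. □

## 5 Failure of Convergence

From now on $n=3$ and $q\ge1$. Put $m=\sqrt{2\sigma}$, so that $0<m\le1-\sigma_1$. The third coordinate direction is called vertical.

A *configuration of length $K$* consists of:

- points $x_k$ and numbers $F_k$ for $k\le K$;
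- vectors $g_k\ne0$ and $\tilde g_k$, and strictly decreasing tolerances $\varepsilon_k>0$, for $k<K$;
- a convex function $h$ with $\|z\|-3\le h(z)\le1+\|z\|^2$;
- a compact vertical segment $S\ni x_K$ of length at least $4$.

With $d_k$ as in Section 3 and
$$p_k=x_k-g_k,\qquad\varphi_k=F_k-\tfrac12\|g_k\|^2,\qquad L_k(z)=\varphi_k+\langle\tilde g_k,z-p_k\rangle,$$
we require three conditions.

**C1** For $k<K$, we have $h\ge L_k$, $h(p_k)=\varphi_k$ and $\frac12\|\tilde g_k-g_k\|^2\le\varepsilon_k$. If $q>1$, then $\tilde g_k=g_k$.

**C2** For $k<K$, we have $x_{k+1}=x_k+\rho^{i_k}d_k$ with an integer $i_k\ge0$. Test (3.3) holds there with left side $F_{k+1}$. It fails at each earlier trial point when the left side is the regularization of $h$.

**C3** We have $\max_Sh<F_K\le0$, and $F_K<\varphi_k$ for $k<K$.

A configuration of length $0$ is given by $x_0=0$, $F_0=0$, $h(z)=\|z\|-3$ and $S=\{(0,0)\}\times[-2,2]$.

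Fix a configuration and write $v=F_K$. We extend it in three parts: a launch, a helix and a landing. Let $\delta=3^{-M}$ with $M$ a large integer. The symbols $O$, $o$ and $\asymp$ refer to $\delta\to0$. They are uniform in the indices, but may depend on the parameters and on the fixed configuration. Unless stated otherwise, $\tilde g_k=g_k$.

**The launch.** Choose horizontal orthonormal vectors $a,a'$, with $a\perp g_{K-1}$ if $K\ge1$. Put
$$\eta=\delta^{17},\qquad B=\frac{15}{1-m},\qquad\bar\tau=\frac{1-m}{10},\qquad K_1=K+16M+2.$$
For $\tau\in(0,\bar\tau]$ define
$$g_k=-\eta a\quad(K\le k\le K_1-2),\qquad g_{K_1-1}=\eta(Ba+\tau a'),$$
$$R=\|d_{K_1-1}\|,\qquad g_{K_1}=-mR\,\frac{g_{K_1-1}}{\|g_{K_1-1}\|}.$$
Take full steps $x_{k+1}=x_k+d_k$ for $K\le k<K_1$. All these steps are horizontal. Put $\hat x=x_{K_1}-g_{K_1}/m$.

**Lemma 5.1.** *For small $\delta$, one can choose $\tau$ and an integer $i_*\ge0$ such that*
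$$R\asymp\delta,\qquad\mu_{K_1}\asymp\delta^{17},\qquad\bar\ell:=\rho^{i_*}\|d_{K_1}\|=\frac{1+\delta^5}m\,\mu_{K_1}.\tag{5.1}$$
*Moreover $\ell_{K_1-2}\asymp\delta$, and the segment $[x_K,x_{K_1-1}]$ lies within distance $(1-m)R/5$ of $\hat x$.*

**Proof.** We apply Lemma 3.1. Since $K=0$ or $c_K=0$, we have $u_K=a/\eta$ and $s_K\asymp1$. While the gradient is constant, $\Delta_k=3$ and $d_k=s_k\eta a$. Hence $\bar s:=s_{K_1-2}\asymp\delta^{-16}$ and $\ell_{K_1-2}=\bar s\eta\asymp\delta$.

At the index $K_1-1$, dropping subscripts,
$$\omega=B,\quad c=\frac B{\sqrt{B^2+\tau^2}},\quad\Delta=1+(1-c)B,\quad t=\frac{c\tau}\Delta\le\tau,\quad R=\bar s\Delta T\eta\sqrt{B^2+\tau^2}.$$
Here $\Delta$, $t$ and $T$ do not depend on $\delta$. At $K_1$ the gradient is reversed, so $\omega_{K_1}>0$ and $c_{K_1}=\Delta_{K_1}=b_{K_1}=1$. Thus $t_{K_1}=m\bar s\Delta Tt$, and (3.2) gives
$$W(\tau):=\|d_{K_1}\|/\mu_{K_1}=\bar s\Delta\,(1+m^2\bar s^2\Delta^2T^2t^2).$$
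As $\delta\to0$, $W(\tau)/\bar s^3$ tends to $m^2\Delta^3T^2t^2$. This limit is positive and tends to zero with $\tau$. We can therefore fix $\underline\tau\in(0,\bar\tau)$ with $W(\underline\tau)<\rho W(\bar\tau)$ for all small $\delta$. Since $W$ is continuous and $W(\underline\tau)\to\infty$, it takes a value $\rho^{-i_*}(1+\delta^5)/m$ with $i_*\ge0$ on $[\underline\tau,\bar\tau]$. On this interval $R\asymp\delta$ and $T_{K_1}\asymp\delta^{-16}$, which proves (5.1).

Finally, $\|x_{K_1-1}-x_K\|\le\frac32\bar s\eta\le3R/(2B)$ and $\|\hat x-x_{K_1-1}\|\le R\arctan t\le R\bar\tau$. Both upper bounds equal $(1-m)R/10$. □

For $K\le k\le K_1-2$ put $F_k=v-\eta\langle a,x_k-x_K\rangle$. The corresponding $L_k$ all equal
$$L(z)=v-\eta\langle a,z-x_K\rangle+\tfrac12\eta^2.$$
Let $z_*$ be the midpoint of $x_{K_1-2}$ and $x_{K_1-1}$, and put $v_*=L(z_*)<v$. Choose $F_{K_1-1}$ so that $L':=L_{K_1-1}$ also satisfies $L'(z_*)=v_*$.

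In the direction $a$, the function $L$ decreases with slope $\eta$ and $L'$ increases with slope $B\eta$. Since $\|p_k-x_k\|=O(\eta)$ for $K\le k<K_1$, while $\ell_{K_1-2}\asymp\delta$, we have
$$L'(p_k)<v_*<\varphi_k\quad(K\le k\le K_1-2),\qquad L(p_{K_1-1})<v_*<\varphi_{K_1-1}.\tag{5.2}$$
Both $L$ and $L'$ equal $v_*$ on the vertical segment $S_*=S+z_*-x_K$.

**The helix.** Let $w_0$ be a vertical unit vector with $x_K+2w_0\in S$. The vectors $e_{K_1}$ and $g_{K_1}$ are horizontal, and their angle tends to $\pi/2$. So there is a unit vector $w=w_0+O(\delta^3)$ with $w\perp g_{K_1}$ and $\langle w,e_{K_1}\rangle=\delta^3$. Define
$$A=m(I-ww^T)+\delta^9ww^T,\qquad Q(x)=v+\tfrac12\langle x-\hat x,A(x-\hat x)\rangle.$$
Then $\nabla Q(x_{K_1})=g_{K_1}$. Put
$$F_{K_1}=Q(x_{K_1})=v+\tfrac12mR^2,\qquad N=\Big\lceil\frac3{2\delta^3\bar\ell}\Big\rceil\asymp\delta^{-20},\qquad K_2=K_1+N.$$
For $K_1\le k<K_2$ define
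$$x_{k+1}=x_k+\rho^{i_*}d_k,\qquad g_{k+1}=\nabla Q(x_{k+1}),\qquad F_{k+1}=F_k-\sigma_1\mu_k\ell_k-\sigma\ell_k^2.\tag{5.3}$$
Thus the gradients come from $Q$, while the values come from the line search. For the same $k$ put $\tilde g_k=g_k-\chi e_k$, where $\chi=0$ if $q>1$ and $\chi=\delta^4\bar\ell$ if $q=1$.

**Lemma 5.2.** *For small $\delta$, we have $\|g_k\|=mR(1+O(\delta^6))$ for $K_1\le k\le K_2$. For $K_1\le k<K_2$,*
$$\ell_k=\bar\ell(1+O(\delta^6)),\qquad\mu_k=m\bar\ell(1+O(\delta^5)),\qquad\omega_{k+1}>0,$$
$$\langle e_k,w\rangle=\delta^3(1+O(\delta)),\qquad\|e_{k+1}-e_k\|=O(\delta^{16}).$$
*In particular $\langle w,x_{K_2}-x_{K_1}\rangle=\frac32+O(\delta)$.*

**Proof.** We show by induction that
$$\frac{\|g_j\|}{\|g_{K_1}\|},\ \frac{\mu_j}{\mu_{K_1}},\ \frac{s_j}{s_{K_1}}\in[1-\delta^6,1+\delta^6],\qquad|\langle e_j,w\rangle|\le2\delta^3.\tag{5.4}$$
This is clear at $K_1$. Suppose it holds for $K_1\le j\le k<K_2$.

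For these $j$, (3.2) and (5.1) give $\ell_j=\bar\ell(1+O(\delta^6))$ and $m\ell_j/\mu_j=1+\delta^5+O(\delta^6)$. Also $\langle e_j,Ae_j\rangle=m+O(\delta^6)$. Hence
$$\omega_{j+1}=-1+\frac{\ell_j}{\mu_j}\langle e_j,Ae_j\rangle=\delta^5+O(\delta^6)>0.$$
Since $\|g_{j+1}-g_j\|/\|g_j\|=O(\delta^{16})$, each of $c_{j+1}$, $\Delta_{j+1}$ and $b_{j+1}$ is $1+O(\delta^{32})$. By (3.5) and $\mu_j^2/\|g_{j+1}\|^2=O(\delta^{32})$, so is $\mu_{j+1}/\mu_j$. There are at most $N$ such factors, so $s_{k+1}/s_{K_1}$ and $\mu_{k+1}/\mu_{K_1}$ are $1+O(\delta^{12})$.

Each step changes $Q$ by $O(\delta^{34})$ and $\langle w,x\rangle$ by $O(\delta^{20})$. Therefore
$$Q(x_{j+1})=v+\tfrac12mR^2+O(\delta^{14}),\qquad\langle w,x_{j+1}-\hat x\rangle=O(1).\tag{5.5}$$
It follows that
$$\|g_{k+1}\|^2=2m(Q(x_{k+1})-v)+O(\delta^9)=m^2R^2(1+O(\delta^7)).$$
It also follows that $\langle g_{j+1},w\rangle=O(\delta^9)$, so (3.4) gives $\langle u_{j+1}-u_j,w\rangle=O(\delta^7)$. The total change is $O(\delta^{-13})$, whereas $\langle u_{K_1},w\rangle\asymp\delta^{-14}$. Hence $\langle e_{k+1},w\rangle=\delta^3(1+O(\delta))$.

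No constant depends on $k$, so (5.4) holds at $k+1$ for small $\delta$. Finally, (3.4) gives $\|u_{j+1}-u_j\|/\|u_j\|=O(\delta^{16})$, which bounds $\|e_{j+1}-e_j\|$. □

Let $h_1=\max\{h,L_K,\dots,L_{K_2}\}$.

**Lemma 5.3.** *For small $\delta$ the following hold.*

(a) *$h_1(p_k)=\varphi_k>v_*$ for all $k\le K_2$. Moreover $h_1=v_*$ on $S_*$, and $h_1(z)\le1+\|z\|^2$.*

(b) *Condition C2 holds with $h_1$ for $K\le k<K_2$, provided that $\varepsilon_k\ge\delta$ for $K\le k<K_1$ and $0\le\varepsilon_k\le\delta\bar\ell^2$ for $K_1\le k<K_2$.*

**Proof.** (a) We compare the affine pieces in three cases. Put $\kappa_0=\frac12m(1-m)\le\frac18$ and $\kappa=\sigma_1m-\kappa_0$. Then
$$\kappa_0+\kappa=\sigma_1m>0,\qquad\kappa_0-\kappa=m(1-\sigma_1-m)\ge0,\tag{5.6}$$
and the last inequality is strict exactly when $q>1$.

*Case 1. Two distinct helix indices $i,j\in[K_1,K_2]$.* Let $J=|i-j|$ and $E_k=F_k-Q(x_k)$. By (5.3), Lemma 5.2 and $\sigma=m^2/2$,
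$$E_{k+1}-E_k=(1-\sigma_1)\mu_k\ell_k-\sigma\ell_k^2-\tfrac12\ell_k^2\langle e_k,Ae_k\rangle=-(\kappa+O(\delta^5))\bar\ell^2.$$
Expanding the quadratic $Q$ gives
$$\varphi_i-L_j(p_i)=G_{ij}+E_i-E_j+\langle g_j-\tilde g_j,p_i-p_j\rangle,\tag{5.7}$$
where
$$G_{ij}=\tfrac12\langle x_i-x_j,(A-A^2)(x_i-x_j)\rangle,\qquad p_i-p_j=(I-A)(x_i-x_j).$$
The last term of (5.7) is $O(\delta^4J\bar\ell^2)$.

If $J\le\delta^{-15}$, the directions between $i$ and $j$ differ by $O(\delta)$, so $G_{ij}=(\kappa_0+o(1))J^2\bar\ell^2$. If $J>\delta^{-15}$, the component along $w$ alone gives
$$G_{ij}\ge(\tfrac12-o(1))\,\delta^9(\delta^3J\bar\ell)^2\ge(\tfrac12-o(1))J\bar\ell^2.$$
For $J\ge2$, (5.7) is therefore at least $(2\kappa_0-|\kappa|-o(1))J\bar\ell^2$, which is positive by (5.6). For $i=j-1$ it equals $(\kappa_0+\kappa+o(1))\bar\ell^2>0$. For $i=j+1$ we have $G_{ij}=(\kappa_0+O(\delta^6))\bar\ell^2$, and (5.7) equals
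$$(\kappa_0-\kappa+O(\delta^5))\bar\ell^2+(1-m+o(1))\chi\bar\ell.$$
This is positive for $q>1$ by (5.6), and for $q=1$ because $\chi=\delta^4\bar\ell$.

*Case 2. Launch indices.* Pairs of launch indices are covered by (5.2). For a helix index $j$, (5.3), (5.5) and Lemma 5.2 give, uniformly for bounded $z$,
$$\varphi_j=v+\kappa_0R^2+o(\delta^2),\qquad L_j(z)=v-\kappa_0R^2+\langle g_j,z-\hat x\rangle+o(\delta^2).$$
Since $L$ and $L'$ are $v+O(\eta)$ on bounded sets, they lie below $\varphi_j$ at $p_j$.

Conversely, let $z$ be a point of $S_*$ or one of the $p_k$ with $K\le k<K_1$. By Lemma 5.1, its horizontal distance from $\hat x$ is at most $(1-m)R/4$. The vertical component of $g_j$ is $O(\delta^4)$. Hence
$$L_j(z)\le v-\tfrac12\kappa_0R^2+o(\delta^2)<v_*.$$

*Case 3. Old and new data.* All new $p_k$, and the segment $S_*$, lie within $O(\delta)$ of $S$. All new $\varphi_k$, and $v_*$, equal $v+o(1)$. By C3, $h(p_k)<\varphi_k$ for new $k$, and $h<v_*$ on $S_*$. Each new piece satisfies $L_k(z)\le v+O(\delta)(1+\|z\|)$. By C3 again, it lies below $\varphi_i$ at each old $p_i$, and below $1+\|z\|^2$ everywhere. This proves (a).

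(b) In the launch, $F_{k+1}-F_k$, $\mu_k\ell_k$ and $\ell_k^2$ are $O(\delta^2)$, so the full step passes. In the helix, the chosen step passes by (5.3).

Consider an earlier trial length $\ell\ge\ell_k/\rho$ in the helix. Apply (2.2) to $L_{k+1}$ and use $\omega_{k+1}>0$. The regularization of $h_1$ at $x_k+\ell e_k$ is then at least
$$F_{k+1}-\chi(\ell-\ell_k)-\tfrac12\chi^2.$$
The right side of (3.3) equals
$$F_{k+1}-\sigma_1\mu_k(\ell-\ell_k)-\sigma(\ell^2-\ell_k^2)+\varepsilon_k.$$
For small $\delta$ we have $\chi\le\sigma_1\mu_k$ and $\frac12\chi^2+\varepsilon_k<\sigma(\rho^{-2}-1)\ell_k^2$. So the trial fails. □

**The landing.** It remains to restore C3 while spending little of the tolerance sum.

**Lemma 5.4.** *Let $\beta>0$. Let $\gamma>0$ be arbitrary if $q>1$, and let $\gamma=\frac12$ if $q=1$. Every configuration has an extension, with function $h'\ge h$, in which two new iterates are at distance at least $1$ and the new tolerances satisfy $\sum\varepsilon_k^\gamma\le\beta$.*

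**Proof.** Note that $N\chi=O(\delta)$. Fix $\delta$ so small that Lemmas 5.1–5.3 apply, $\|x_{K_2}-x_{K_1}\|\ge1$, $2\delta$ is below all old tolerances, and
$$(16M+2)(2\delta)^\gamma+N(\chi^2/2)^\gamma\le\beta/2.\tag{5.8}$$
Choose $v'\in(v_*,v)$ below all $\varphi_k$, $k\le K_2$. Choose $r>0$ with $h_1<v'$ on
$$Z=\{z:\operatorname{dist}(z,S_*)\le r\}.$$
For $\nu\in(0,1)$ put
$$\psi(z)=v'+\frac\nu{2(1-\nu)}\operatorname{dist}(z,Z)^2,\qquad f_1=\max\{h_1,\psi\}.$$
Take $\nu$ so small that $\psi(p_k)\le\varphi_k$ for $k\le K_2$, $\psi(z)\le1+\|z\|^2$, and $\nu(1-\sigma_1)/\sigma\le\frac14$.

The minimizers of $f_1$ form $Z$, and $f_1=\psi$ near $Z$. Hence, for some $D_*\in(0,r/4)$, the regularization of $f_1$ equals $v'+\frac\nu2\operatorname{dist}(\cdot,Z)^2$ wherever $\operatorname{dist}(\cdot,Z)<D_*$. By Proposition 2.2, its exact value and gradient at $x_{K_2}$ are $F_{K_2}$ and $g_{K_2}$.

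Continue the algorithm on $f_1$ from $x_{K_2}$ and $d_{K_2}$ with exact evaluations, and stop at the first $K'$ with $x_{K'}\in Z$. Write $D_k=\operatorname{dist}(x_k,Z)$. We claim that, with tolerances in $(\varepsilon,2\varepsilon)$, this takes $O(\log(1/\varepsilon))$ steps as $\varepsilon\to0$.

First use zero tolerances. Any finite part of that trajectory is unchanged by sufficiently small positive tolerances, because rejections are strict inequalities. If it enters $Z$, the claim follows. Otherwise Lemma 3.3 and coercivity give $D_k\to0$. For large $k$, (3.6) then gives
$$\|g_{k+1}-g_k\|\le\nu\ell_k\le\mu_k/4.$$
Thus $\omega_{k+1}\le-\frac34$, $\Delta_{k+1}\ge\frac74$ and $b_{k+1}\le\frac25$. By (3.5),
$$t_{k+1}\le\tfrac25(T_k+\tfrac14)\le\tfrac25t_k+\tfrac12.$$
Consequently some fixed index $k=K_3$ satisfies
$$t_k\le1,\qquad s_k\ge2/\nu,\qquad D_k<D_*.\tag{5.9}$$

Now use tolerances in $(\varepsilon,2\varepsilon)$, with $\varepsilon$ small enough to leave the trajectory unchanged up to $K_3$. Suppose that (5.9) holds at $k\ge K_3$ and that $x_k\notin Z$. By (3.6), $\ell_k\le D_k/4+O(\sqrt\varepsilon)\le r/8$.

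Let $y(x)$ be $x$ minus its projection onto $S_*$. This map is nonexpansive, $\|y(x_k)\|=r+D_k$, and $g_k$ is a positive multiple of $y(x_k)$. The angle between $e_k$ and $-g_k$ is at most $\pi/4$, so
$$\|y(x_k)+\ell_ke_k\|\le r+D_k-\ell_k/2.$$
Hence either $x_{k+1}\in Z$, or $0<D_{k+1}\le D_k-\ell_k/2$.

In the second case the gradient turns by at most $\arcsin\frac18<\frac\pi{12}$. The angle between $u_k$ and $-g_{k+1}$ is then at most $\pi/3$. So $\omega_{k+1}<0$, and Lemma 3.1 gives
$$t_{k+1}\le b_{k+1}|\omega_{k+1}|\tan\tfrac\pi3\le\tfrac{\sqrt3}2.$$
Thus (5.9) persists. Also $\ell_k<2D_k\le\|d_k\|$, so the preceding trial was rejected. Every length with $(\frac12+\sigma)\ell^2\le(1-\sigma_1)\mu_k\ell+\varepsilon$ passes, and $\mu_k\ge\nu D_k/\sqrt2$. Therefore $\ell_k\ge c_*(D_k+\sqrt\varepsilon)$ with $c_*>0$ independent of $k$ and $\varepsilon$. So $D_k+\sqrt\varepsilon$ decreases geometrically until $Z$ is reached, which proves the claim.

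We now fix the tolerances. In the launch take them strictly decreasing in $(\delta,2\delta)$. For $k\ge K_1$ take a strictly decreasing sequence in $(\varepsilon,2\varepsilon)$, and add $\chi^2/2$ when $k<K_2$. For small $\varepsilon$, the whole sequence decreases strictly and Lemma 5.3(b) applies. By (5.8) and the claim, $\sum\varepsilon_k^\gamma\le\beta$ for small $\varepsilon$.

Finally, $F_{K'}=v'$. Let $S'$ be the intersection of $Z$ with the vertical line through $x_{K'}$; its length is at least $4$. Put
$$h'=\max\{h_1,\ f_1-\theta,\ L_{K_2},\dots,L_{K'-1}\},$$
with $\theta>0$ small enough to preserve the finitely many rejections of the landing. Then C2 holds. Condition C1 follows from $h_1\le h'\le f_1$ and $f_1(p_k)=\varphi_k$.

For C3, note that $f_1$ is differentiable with zero gradient at each point of $Z$. For $K_2\le k<K'$, the minorant $L_k$ has nonzero slope, so it cannot touch $f_1$ in $Z$. Hence $L_k<v'$ on $Z$, and $p_k\notin Z$, which gives $\varphi_k>v'$. Thus $h'<v'$ on $S'$, and C3 holds. □

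**Theorem 5.5.** *Let $\lambda,\sigma_2>0$ and $\sigma_1,\rho\in(0,1)$ satisfy $\sigma_1+\sqrt{2\lambda\sigma_2}\le1$. There are a coercive convex $f:\mathbb R^3\to\mathbb R$, strictly decreasing positive tolerances satisfying (1.3), and a run of Algorithm 1 whose cluster points form a compact connected set of minimizers of diameter at least $1$.*

*If $\sigma_1+\sqrt{2\lambda\sigma_2}<1$, all proximal points in the run can be taken exact, with $\sum\varepsilon_k^\gamma<\infty$ for every $\gamma>0$.*

**Proof.** Start from the configuration of length $0$ and apply Lemma 5.4 repeatedly. At the $j$-th application take $\beta=2^{-j}$, and take $\gamma=1/(j+1)$ if $q>1$. All tolerances are below $1$, and the summability claims follow.

The functions $h$ increase to a convex function $f$ with $\|z\|-3\le f(z)\le1+\|z\|^2$. For every $k$ we have $f\ge L_k$ and $f(p_k)=\varphi_k$. By Proposition 2.2, $p_k$ is admissible at $(x_k,\varepsilon_k)$ and yields $F_k$ and $g_k$. It is exact if $q>1$. Use exact points for all other evaluations. Regularization preserves order, so C2 shows that backtracking selects precisely the constructed steps.

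By Lemma 3.3 and coercivity, the iterates are bounded, $F(x_k)\to\min f$ and $\ell_k\to0$. Their cluster set is therefore a compact connected set of minimizers. Every extension contains two iterates at distance at least $1$, so its diameter is at least $1$. Undoing the scaling of Section 3 completes the proof. □

## 6 Concluding remarks

By Theorems 4.3 and 5.5, the conclusion of [10] can be improved to convergence of the iterates, under the hypotheses of that paper, exactly when $\sigma_2>(1-\sigma_1)^2/(2\lambda)$. This condition involves only constants chosen by the user, so it can be enforced without any knowledge of $f$.

Three questions are not settled here. Our tolerances have abrupt drops, and we do not know the threshold for a prescribed sequence such as $\varepsilon_k=2^{-k}$. We do not know whether failure is possible with exact proximal points when $\sigma_1+\sqrt{2\lambda\sigma_2}=1$. Nor do we know whether it is possible under (1.3) in the plane.

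## References

[1] F. Alvarez and H. Attouch, "An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping," Set-Valued Analysis, vol. 9, pp. 3-11, 2001.

[2] J. Bolte and E. Pauwels, "Curiosities and counterexamples in smooth convex optimization," Mathematical Programming, vol. 195, pp. 553-603, 2022.

[3] R. I. Boţ, J. Fadili and D.-K. Nguyen, "The iterates of Nesterov's accelerated algorithm converge in the critical regimes," arXiv preprint, 2025.

[4] R. Burachik, L. M. Graña Drummond, A. N. Iusem and B. F. Svaiter, "Full convergence of the steepest descent method with inexact line searches," Optimization, vol. 32, pp. 137-146, 1995.

[5] S. Das Gupta, R. M. Freund, X. A. Sun and A. Taylor, "Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses," arXiv:2301.01530, 2023.

[6] M. Fukushima and L. Qi, "A globally and superlinearly convergent algorithm for nonsmooth convex minimization," SIAM Journal on Optimization, vol. 6, pp. 1106-1120, 1996.

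[7] J.-B. Hiriart-Urruty and C. Lemaréchal, "Convex Analysis and Minimization Algorithms," Springer, Berlin, 1993.

[8] U. Jang and E. K. Ryu, "Point convergence of Nesterov's accelerated gradient method: an AI-assisted proof," arXiv:2510.23513, 2025.

[9] Jauny and G. Kumar, "A Wolfe-type spectral conjugate gradient method for nonsmooth convex optimization problems," arXiv:2608.11689, 2026.

[10] Q. Li, "A spectral-type conjugate gradient method for nonsmooth convex minimization," Advanced Modeling and Optimization, vol. 14, no. 1, 2012.

[11] A. Lu, H. Liu, X. Zheng and W. Cong, "A variant spectral-type FR conjugate gradient method and its global convergence," Applied Mathematics and Computation, vol. 217, pp. 5547-5552, 2011.

[12] A. S. Nemirovsky and D. B. Yudin, "Problem Complexity and Method Efficiency in Optimization," Wiley, New York, 1983.

[13] Yu. Nesterov, "Introductory Lectures on Convex Optimization," Kluwer, Boston, 2004.

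[14] M. J. D. Powell, "Restart procedures for the conjugate gradient method," Mathematical Programming, vol. 12, pp. 241-254, 1977.

[15] R. T. Rockafellar, "Monotone operators and the proximal point algorithm," SIAM Journal on Control and Optimization, vol. 14, pp. 877-898, 1976.

[16] A. B. Taylor, J. M. Hendrickx and F. Glineur, "Smooth strongly convex interpolation and exact worst-case performance of first-order methods," Mathematical Programming, vol. 161, pp. 307-345, 2017.

[17] G. Yuan, Z. Wei and G. Li, "A modified Polak–Ribière–Polyak conjugate gradient algorithm for nonsmooth convex programs," Journal of Computational and Applied Mathematics, vol. 255, pp. 86-96, 2014.
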